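# How Close Must a Deep Kronecker Network Start? A Sharp Isometry Threshold for Alternating Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The Deep Kronecker Network of Feng and Yang models an image coefficient as a Kronecker product of $L$ filters and fits it by alternating minimization. Its theory, for the rank-one linear model, assumes a restricted isometry on tensors of Kronecker rank two. It needs both the isometry constant $\delta$ and the initial error $\mu$ to be $O(1/L)$. We determine how far these requirements can be relaxed. Suppose that $\mu$ stays away from one and $L\mu^2\to\infty$. Then the largest constant that guarantees noiseless recovery from every rank-one start with error at most $\mu$ is
$$\{1+o(1)\}\,\frac{2u^2\,\Theta(\mu)^2}{\log^2(L\mu^2)},$$
where $u\tanh u=1$ and $\Theta$ is an explicit angle with $\Theta(0)=\pi/2$. Thus $\delta$ of order $1/\log^2L$ suffices for a basin of constant radius. On the other hand, every fixed $\delta>0$ admits designs with a spurious strict local minimum within distance $O(L^{-1/2})$ of the truth. These designs are built from a logarithmic spiral. We also show that the spectral initialization proposed with the network can fail when $\delta$ is exponentially small in $L$.

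## 1. Introduction

Regression on medical images has to work with far fewer subjects than voxels. The Deep Kronecker Network (DKN) of Feng and Yang (2024) addresses this by writing the coefficient as a short sum of Kronecker products of $L$ small filters. The number of parameters is then linear in $L$, while the number of voxels is exponential in $L$, and the authors recommend the deepest network available. It therefore matters how the guarantees for the method depend on depth.

The existing guarantee rests on two assumptions. First, the design is a restricted isometry, with constant $\delta$, on sums of two Kronecker products. This is the natural assumption for a rank-one model, since it says that distances between candidate coefficients are nearly preserved. Second, the initial error $\mu$ is small. Without noise, Condition S1 of Feng and Yang (2024) reads
$$\mu+\frac{3\delta}{1-3\delta}<2^{1/(L-1)}-1\sim\frac{\log 2}{L}.\tag{1}$$

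Results for matrices suggest that the dependence on $L$ in (1) might be removable. For rank-one matrices, a rank-two isometry with a small absolute constant makes alternating minimization converge from a spectral start (Jain et al., 2013). In the positive semidefinite case it excludes spurious local minima (Bhojanapalli et al., 2016), and the sharp threshold is $1/2$ (Zhang et al., 2019). A benign landscape is also known for low-tubal-rank tensors (Agyei-Kodie et al., 2026).

For tensors of general order, Uschmajew (2012) and Zhou et al. (2013) proved local convergence of alternating schemes without an explicit radius. Quantitative results for other algorithms assume an isometry on larger sets, defined by Tucker or tensor-train ranks (Rauhut et al., 2017; Luo and Zhang, 2024; Qin et al., 2024). We know of no earlier result that decides whether the rank-two condition gives a basin of attraction independent of the order.

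In this paper we show that it does not, and we find the asymptotically exact trade-off between $\delta$, $\mu$ and $L$ for the rank-one linear model. In particular:

i) for a fixed initial error, the requirement $\delta\lesssim1/L$ can be relaxed to $\delta\lesssim1/\log^2L$, and no further;

ii) for a small fixed $\delta$, the requirement $\mu\lesssim1/L$ can be relaxed to $\mu\lesssim L^{-1/2}$, and no further.

The mechanism is geometric. A map that nearly preserves distances can turn directions a little at each length scale. Along the set of rank-one networks, a linear measurement can vary at every scale between $L^{-1/2}$ and $1$. Over these scales the small turns can add up to a right angle, and then the direction that leads towards the truth no longer decreases the loss.

The link between near-isometries, spirals and bounded mean oscillation is due to John (1961) and John and Nirenberg (1961). Sharp rotation estimates for planar maps were given by Gutlyanskii and Martio (2001) and Astala et al. (2015). Our construction also uses the familiar approximation of many spins by one oscillator (Radcliffe, 1971; Arecchi et al., 1972). What we add is a linear design that realizes the spiral while remaining nearly isometric on all rank-two tensors, and a converse with the same constant.

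## 2. Deep Kronecker Network and alternating minimization

Suppose that we observe images $X_i$ and responses
$$y_i=\langle X_i,C\rangle+\varepsilon_i\quad(i=1,\ldots,n),\qquad C=B_L\otimes\cdots\otimes B_1\neq0,$$
where the filter $B_l$ has $m_l\ge2$ entries. Rearranging voxels turns Kronecker products into outer products and preserves inner products (Batselier and Wong, 2017). We therefore work in $\mathbb R^{m_1}\otimes\cdots\otimes\mathbb R^{m_L}$, which has dimension $D=\prod_lm_l$. A tensor has rank at most $k$ if it is a sum of $k$ products. We write $\|\cdot\|$ for the Euclidean norm and
$$\operatorname{dist}^2(Z,C)=1-\frac{\langle Z,C\rangle^2}{\|Z\|^2\|C\|^2}.$$

Let $AZ=n^{-1/2}(\langle X_i,Z\rangle)_{i\le n}$. The following is the assumption of Feng and Yang (2024).

**Condition 1** (Restricted isometry). For every $Z$ of rank at most two,
$$(1-\delta)\|Z\|^2\le\|AZ\|^2\le(1+\delta)\|Z\|^2.$$

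Alternating minimization starts from a rank-one tensor $\widehat C^{(0)}$. One sweep replaces filters $1,\ldots,L$ in turn by their least squares estimates, with the other filters held fixed. Let $\widehat C^{(t)}$ be the estimate after $t$ sweeps. This is Algorithm S1 of Feng and Yang (2024), started from given filters.

We call a pair $(\delta,\mu)$ *safe* if, for noiseless responses, $\widehat C^{(t)}\to C$ for every design satisfying Condition 1, every rank-one $C$, and every start with $\operatorname{dist}(\widehat C^{(0)},C)\le\mu$. Decreasing either entry of a safe pair keeps it safe. Let $\delta^*(L,\mu)$ be the supremum of the safe $\delta$ for a given $\mu$, and let $\mu^*(L,\delta)$ be the supremum of the safe $\mu$ for a given $\delta$.

## 3. Theoretical Analysis

Let $u=1.19967\ldots$ be the positive root of $u\tanh u=1$. For $0<\mu<1$ and $L\mu^2>1$, define
$$\Theta(\mu)=\arcsin\left\{\frac{1-\mu^2}{\mu^2}\log\frac1{1-\mu^2}\right\}^{1/2},\qquad \delta_c(L,\mu)=\frac{2u^2\,\Theta(\mu)^2}{\log^2(L\mu^2)}.$$
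With $y=-\log(1-\mu^2)$ we have $\sin^2\Theta=y/(e^y-1)$. Hence $\Theta$ is continuous, positive and decreasing, and $\Theta(0+)=\pi/2$.

**Theorem 1** (Threshold). *Fix $\mu_0<1$. As $L\mu^2\to\infty$,*
$$\delta^*(L,\mu)=\{1+o(1)\}\,\delta_c(L,\mu),$$
*uniformly over $\mu\le\mu_0$ and over filter sizes $m_l\ge2$.*

The next two theorems give the two directions. The first allows noise, measured by
$$\tau=\frac1{\|C\|}\sup\Big\{\Big|\frac1n\sum_i\varepsilon_i\langle X_i,U\rangle\Big|:\ U\text{ of rank one},\ \|U\|=1\Big\}.$$

**Theorem 2** (Below the threshold). *For $\mu_0,\epsilon\in(0,1)$ there are constants $c,K>0$ with the following property. Let $\mu\le\mu_0$ and $L\mu^2\ge K$. Assume Condition 1 with $\delta\le(1-\epsilon)\delta_c(L,\mu)$, and assume $\sqrt L\,\tau\le c\mu$. Then from any rank-one start with $\operatorname{dist}(\widehat C^{(0)},C)\le\mu$, and for all $t\ge1$,*
$$\operatorname{dist}(\widehat C^{(t)},C)\le\frac{\|\widehat C^{(t)}-C\|}{\|C\|}\le K(1-c/L)^t\mu+K\sqrt L\,\tau .$$

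**Theorem 3** (Above the threshold). *For $\mu_0,\epsilon\in(0,1)$ there is a constant $K$ with the following property. Let $\mu\le\mu_0$, $L\mu^2\ge K$ and $m_l\ge2$. Then there are a rank-one $C$ and $n=D$ images satisfying Condition 1 with $\delta\le(1+\epsilon)\delta_c(L,\mu)$ for which the noiseless least squares loss has a strict local minimum $Z_*$ among rank-one tensors, with*
$$\mu/2<\operatorname{dist}(Z_*,C)<\mu .$$
*From every start in some neighbourhood of $Z_*$, we have $\operatorname{dist}(\widehat C^{(t)},C)>\mu/2$ for all $t$.*

**Corollary 1** (Radius of the basin). *For every fixed $\delta\in(0,1)$, $\mu^*(L,\delta)=O(L^{-1/2})$. As $\delta\to0$, uniformly over depths with $\delta\log^2L\ge8$,*
$$\mu^*(L,\delta)=L^{-1/2}\exp\left[\{1+o(1)\}\frac{\pi u}{\sqrt{8\delta}}\right].$$

**Remark 1.** A nonzero stationary point of the loss is a fixed point of alternating minimization. So without noise, $\delta_c$ is also the asymptotic threshold for the absence of spurious stationary points, or of spurious local minima, within distance $\mu$. When $\mu\to0$, it is approximately $7.10/\log^2(L\mu^2)$.

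**Remark 2.** The obstruction disappears if the isometry is assumed for rank three. A small constant depending only on $\mu_0$ then gives the conclusion of Theorem 2 at every depth; see Remark S1. Theorem 3 therefore limits what Condition 1 can prove. It does not describe a typical random design.

**Remark 3.** The results are asymptotic and give no numerical threshold at depths such as $L=6$. We do not claim that the contraction factor or the noise term in Theorem 2 is optimal.

## 4. The spectral initialization

Feng and Yang (2024) propose to enter the basin by a spectral step. For $l=2,\ldots,L$, they unfold $n^{-1}\sum_iy_iX_i$ into a matrix with rows indexed by layers $l,\ldots,L$. During the first sweep, its top left singular vector stands in for the product of those filters.

Without noise, their Theorem S4 bounds the error of these vectors by $\{\delta(1+\delta)\}^{1/2}/(1-\delta)$. Together with (1), this would give recovery whenever $\delta$ is a small multiple of $L^{-2}$. That conclusion is false.

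**Proposition 1.** *Let $L\ge24$ be even and let all $m_l\ge3$. There is a noiseless problem satisfying Condition 1 with $\delta=12(4/5)^{L/2}$ in which every spectral initial vector is orthogonal to its target, and $\operatorname{dist}(\widehat C^{(t)},C)=1$ for all $t\ge1$.*

**Remark 4.** The proof of their Theorem S4 applies Condition 1 to tensors whose unfolding has matrix rank two. Such tensors need not have Kronecker rank two when $L\ge3$. Their Theorem 3 relies on this step, which is why we treat the starting point as given.

# Supplementary material

Section S1 fixes notation. Section S2 proves four lemmas and then the results of the main text.

## S1. Notation

Let $\mathbb S$ be the product of the unit spheres of $\mathbb R^{m_1},\ldots,\mathbb R^{m_L}$, with the product Riemannian metric. For $v\in\mathbb S$, put $U(v)=v_1\otimes\cdots\otimes v_L$. This map preserves the lengths of tangent vectors. Since $1-\prod_la_l\le\sum_l(1-a_l)$ for $a_l\in[-1,1]$,
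$$\|U(v)-U(v')\|^2\le\sum_l\|v_l-v_l'\|^2.\tag{S1}$$
For a real or complex function on $\mathbb S$, let $\|f\|_{C^1}=\sup|f|+\sup\|\nabla f\|$. Pairings with complex tensors are bilinear. We write $\angle$ for the angle between vectors and $\log_+=\max(\log,0)$.

The $l$th *block* at a rank-one tensor is the linear space obtained by varying its $l$th factor. The *tangent space* is the sum of the blocks. Each tangent vector is an orthogonal sum $\sum_l\xi_l$ with $\xi_l$ in the $l$th block. Tangent vectors are limits of difference quotients of rank at most two, so Condition 1 applies to them.

Put $E(Y,Y')=\langle AY,AY'\rangle-\langle Y,Y'\rangle$. If the inequalities of Condition 1 hold on the span of $Y$ and $Y'$, then polarization gives
$$|E(Y,Y')|\le\delta\|Y\|\|Y'\|.\tag{S2}$$

The constants $c,K>0$ may change from line to line. They are absolute in Section S2.1. In Section S2.2 they may depend on $\mu_0$ and $\epsilon$.

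## S2. Proofs

### S2.1. Proof of lemmas

**Lemma S1.** *Every unit tensor of rank at most two can be written as $aU(v)+bU(v')$ with $\langle v_l,v_l'\rangle\ge0$ for all $l$. Let $\ell$ be the geodesic distance from $v$ to $v'$. Then*
$$|b|\min(1,\ell)\le\sqrt2,\qquad |af(v)+bf(v')|\le5\|f\|_{C^1}$$
*for every smooth $f$. The suprema in $\|f\|_{C^1}$ need only be taken along the shortest geodesic from $v$ to $v'$.*

**Proof of Lemma S1.** Signs can be absorbed into $b$. As $\cos\theta\le e^{-\theta^2/2}$ on $[0,\pi/2]$, the inner product $k=\langle U(v),U(v')\rangle$ lies in $[0,e^{-\ell^2/2}]$. Now
$$1=\tfrac12(1+k)(a+b)^2+\tfrac12(1-k)(a-b)^2=(a+kb)^2+(1-k^2)b^2 .$$
The first expression gives $|a+b|\le\sqrt2$. The second gives the bound on $b$, since $1-e^{-\ell^2}\ge\min(1,\ell^2)/2$. Finally, write $af(v)+bf(v')=(a+b)f(v)+b\{f(v')-f(v)\}$. $\square$

The next lemma bounds the turning of a nearly isometric curve and is the source of the constant $u$. For an interval $I$, let
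$$\operatorname{var}_If=\operatorname{mean}_I\|f\|^2-\|\operatorname{mean}_If\|^2 .$$

**Lemma S2.** *Let $\gamma:[-h,h]\to\mathbb R^n$ be continuously differentiable, and put*
$$p(t)=\frac{\gamma(e^t)-\gamma(-e^t)}{2e^t}\qquad(t\le\log h).$$
*Suppose that $\operatorname{var}_I\gamma'\le\omega^2$ for every subinterval $I$ and that $\|p\|\ge1-\omega$, where $\omega$ is below a small absolute constant. Then, for $t_1\le t_0\le\log h$,*
$$\angle\{p(t_0),p(t_1)\}\le(1+K\omega)\frac\omega u(t_0-t_1)+K\omega .$$

**Proof of Lemma S2.** Let $f(x)=\{\gamma'(x)+\gamma'(-x)\}/2$. Variance is convex, so $\operatorname{var}_If\le\omega^2$ for every $I$. Also $p(t)$ is the mean of $f$ on $[0,e^t]$, and $p'(t)=f(e^t)-p(t)$. Differentiation gives
$$\frac{d}{dx}\Big\{\int_0^x\|f\|^2-x\|p(\log x)\|^2\Big\}=\|f(x)-p(\log x)\|^2 .$$
Hence
$$\operatorname{var}_{[0,e^t]}f=\int_0^\infty e^{-y}\|p'(t-y)\|^2\,dy.\tag{S3}$$
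In particular, the integral of $\|p'\|^2$ over a unit interval is at most $e\omega^2$, so
$$\|p(t)-p(t-y)\|\le2\omega(1+y)\qquad(y\ge0).\tag{S4}$$

Take $I=[-e^{t-2u},e^t]$ and split it at zero. The product of the relative lengths of the two parts is $1/(4\cosh^2u)$. Since $f$ is even, the law of total variance and (S3) give
$$\operatorname{var}_If=\mathbb E\|p'(t-Y_1)\|^2+\frac{\|p(t)-p(t-2u)\|^2}{4\cosh^2u}.$$
Here $Y_1$ is a standard exponential variable, shifted by $2u$ with probability $1/(1+e^{2u})$.

Let $Y_2$ be uniform on $[0,2u]$. The definition of $u$ gives $u^2/\cosh^2u=u^2-1$, so the last term equals $(u^2-1)\|\mathbb Ep'(t-Y_2)\|^2$. Let $Y$ be the mixture of $Y_1$ and $Y_2$ with weights $u^{-2}$ and $1-u^{-2}$. By Jensen's inequality,
$$\omega^2\ge u^2\|\mathbb Ep'(t-Y)\|^2 .$$

Thus $\bar p(t)=\mathbb Ep(t-Y)$ has speed at most $\omega/u$. By (S4), $\|\bar p-p\|\le K\omega$, so $\|\bar p\|\ge1-K\omega$. The direction of $\bar p$ therefore moves with speed at most $(1+K\omega)\omega/u$. Replacing $\bar p$ by $p$ at the two endpoints changes the angle by at most $K\omega$. $\square$

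**Lemma S3.** *Assume Condition 1 with $\delta$ below a small absolute constant. Let $U$ and $C$ be unit rank-one tensors with $\rho=\langle U,C\rangle\in(0,1)$. Put $s=(1-\rho^2)^{1/2}$ and $R=C-\rho U$. There is a unit tangent vector $\xi$ at $U$ such that $\langle\xi,R\rangle\ge s\sin\Theta(s)$ and*
$$\angle(A\xi,AR)\le\frac\pi2-\Theta(s)+(1+K\sqrt\delta)\frac{\sqrt{2\delta}}u\log_+(s\sqrt L)+K\delta^{1/8}.$$

**Proof of Lemma S3.** Write $U=\bigotimes_lv_l$ and $C=\bigotimes_l(v_l\cos\theta_l+v_l'\sin\theta_l)$, with $v_l,v_l'$ orthonormal and $0\le\theta_l<\pi/2$. Let $(w_l)$ be the unit vector proportional to $(\tan\theta_l)$. Define
$$U_x=\bigotimes_l\{v_l\cos(w_lx)+v_l'\sin(w_lx)\},\qquad\gamma(x)=AU_x,$$
and let $\xi$ be the derivative of $U_x$ at zero. Then $\xi\perp U$. Since $\tan^2\theta\ge\log(1+\tan^2\theta)$,
$$\langle\xi,R\rangle=\rho\Big(\sum_l\tan^2\theta_l\Big)^{1/2}\ge\rho(\log\rho^{-2})^{1/2}=s\sin\Theta(s).$$

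We have $\langle U_x,U_{x+y}\rangle=\prod_l\cos(w_ly)$. It follows that $U_x$ has unit speed and acceleration of norm at most $\sqrt3$. It also follows that
$$\|U_{x+y}-U_x\|^2\ge2(1-e^{-y^2/2})\ge y^2(1-y^2/4)\qquad(|y|\le1).$$
Put $h=\delta^{3/4}s$, $h_1=\min(h,\delta^{3/4}L^{-1/2})$ and $S_x=(U_x-U_{-x})/(2x)$. We pass from $AR$ to $A\xi$ through $AS_h$ and $AS_{h_1}$.

*Coarse scales.* Let $Y=U_{\pm h}-U$ and $Y'=C-U$. Each of $Y$, $Y'$ and $Y-Y'$ has rank at most two and norm at most $Ks$. Hence
$$2|E(Y,Y')|=|E(Y,Y)+E(Y',Y')-E(Y-Y',Y-Y')|\le K\delta s^2 .$$
Also $|E(Y,U)|\le\delta h$ by (S2). Since $R=Y'+(1-\rho)U$ and $1-\rho\le s^2$, we obtain $|E(S_h,R)|\le K\delta^{1/4}s$.

Both $S_h$ and $R$ have rank at most two, and $\|S_h-\xi\|\le h$. So the cosine of the angle between $AS_h$ and $AR$ is at least $\sin\Theta(s)-K\delta^{1/4}$. As $\arccos$ is Hölder continuous with exponent $1/2$,
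$$\angle(AS_h,AR)\le\pi/2-\Theta(s)+K\delta^{1/8}.$$

*Intermediate scales.* Condition 1 gives $\|\gamma'\|^2\le1+\delta$ on the whole real line. On any $I\subset[-h,h]$, the mean of $\gamma'$ is a difference quotient of $\gamma$, so its squared norm is at least $(1-\delta)(1-h^2)$. Lemma S2 therefore applies with $\omega^2=2\delta+\delta^{3/2}$. Since $\log(h/h_1)=\log_+(s\sqrt L)$,
$$\angle(AS_h,AS_{h_1})\le(1+K\sqrt\delta)\frac{\sqrt{2\delta}}u\log_+(s\sqrt L)+K\sqrt\delta .$$

*Fine scales.* Bernstein's inequality (Boas, 1954, Ch. 11) states that a finite linear combination $f$ of functions $e^{i\lambda x}$, with real $|\lambda|\le\Lambda$, satisfies $\sup|f'|\le\Lambda\sup|f|$ on the real line. The frequencies of $\gamma'$ are at most $\sum_l|w_l|\le\sqrt L$. Applying the inequality to each scalar projection gives $\|\gamma''\|\le\sqrt{2L}$. Therefore $\angle(AS_{h_1},A\xi)\le K\delta^{3/4}$.

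Adding the three angles proves the lemma. $\square$

The last lemma shows that linear measurements can imitate functions of one collective coordinate, up to frequencies of order $\sqrt L$. Fix orthonormal vectors $e_0,e_1$ in each layer. For $v\in\mathbb S$, let
$$c_l=\langle v_l,e_0\rangle,\qquad\sigma_l=\langle v_l,e_1\rangle,\qquad x(v)=\frac1{\sqrt L}\sum_lc_l\sigma_l,\qquad Q(v)=\sum_l(1-c_l^2).$$
Note that $\|\nabla x\|\le1$. For $z\in\mathbb C$, put $\Phi_z=(e_0+zL^{-1/2}e_1)^{\otimes L}$, and define $P_z$ by
$$\langle\Phi_z,U(v)\rangle=e^{zx(v)}P_z(v).$$

**Lemma S4.** *For $|z|\le\sqrt L/2$,*
$$|P_z|\le e^{-3Q/8},\qquad\|P_z\|_{C^1}\le K,\qquad\|P_z-P_0\|_{C^1}\le K|z|/\sqrt L .$$

**Proof of Lemma S4.** Put $\zeta=z/\sqrt L$ and $q_l=1-c_l^2\ge\sigma_l^2$. The function $P_z$ is the product of the factors $(c_l+\zeta\sigma_l)e^{-\zeta c_l\sigma_l}$. By $y\le e^{y-1}$, the squared modulus of the $l$th factor is at most
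$$\exp(-q_l+|\zeta|^2\sigma_l^2)\le e^{-3q_l/4}.$$
This proves the first bound.

The derivative of this factor in $c_l$ is bounded, and the spherical gradient of $c_l$ has norm $q_l^{1/2}$. Its derivative in $\sigma_l$ is $\zeta(q_l-\zeta c_l\sigma_l)e^{-\zeta c_l\sigma_l}$, which has modulus at most $Kq_l^{1/2}$. Hence $\|\nabla P_z\|^2\le KQe^{-3(Q-1)/4}\le K$, which proves the second bound.

For fixed $v$, the pair $(P_z(v),\nabla P_z(v))$ is holomorphic in $z$. The third bound follows from the second by the Schwarz lemma. $\square$

### S2.2. Proof of theorems

**Proof of Theorem 2.** We may assume that $\|C\|=1$ and $\delta=(1-\epsilon)\delta_c$. Put $T=\log(\mu\sqrt L)$, so that
$$\sqrt{2\delta}/u=(1-\epsilon)^{1/2}\,\Theta(\mu)/T.$$
Taking $K$ large makes $T$ as large, and $\delta$ as small, as we need.

Let $N=n^{-1}\sum_i\varepsilon_iX_i$. The function $\langle N,U(v)\rangle$ has $C^1$ norm at most $(1+\sqrt L)\tau$. By Lemma S1, $|\langle N,Z\rangle|\le\tau'\|Z\|$ with $\tau'=10\sqrt L\,\tau$, for all $Z$ of rank at most two and hence for all tangent vectors.

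Up to an additive constant, the loss is $F(Z)=\|A(Z-C)\|^2-2\langle N,Z-C\rangle$. For rank-one $Z$ and $d=\|Z-C\|$,
$$|F(Z)-d^2|\le\delta d^2+2\tau'd.\tag{S5}$$

*Step 1: the iterates stay close.* Choose $\eta>0$, depending only on $\mu_0$ and $\epsilon$, such that $\mu_1=(1+\eta)\mu$ satisfies
$$\mu_1\le(1+\mu_0)/2,\qquad\Theta(\mu_1)\ge(1-\epsilon/4)\Theta(\mu).$$
Replace the start by its multiple with the least loss. That loss is at most $(1+\delta)\mu^2+2\tau'\mu$, and no update increases it. For small $\delta$ and $\tau'/\mu$, (S5) then gives $d\le\mu_1$ at the start and after every update. The norms of these tensors lie in $[(1-\mu_0)/2,2]$. In particular the rescaled start is nonzero, so the rescaling does not change the later iterates.

*Step 2: a descent direction.* We claim that every rank-one $Z$ with $d\le\mu_1$ has a unit tangent vector $\xi$ with
$$\langle A\xi,A(C-Z)\rangle\ge c_2d,\tag{S6}$$
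for a constant $c_2>0$. Write $Z=\beta U$ with $\beta=\|Z\|$, and use the notation of Lemma S3. Then $\rho>0$, $C-Z=R+(\rho-\beta)U$ and $d^2=s^2+(\rho-\beta)^2$.

If $s>0$, the lemma bounds $\angle(A\xi,AR)$ by
$$\pi/2-(1-\epsilon/4)\Theta(\mu)+(1-\epsilon/2)\Theta(\mu)+o(1)\qquad(T\to\infty).$$
Hence $\langle A\xi,AR\rangle\ge c_1s$ for a constant $c_1\in(0,1)$.

If $|\rho-\beta|<c_1d/8$, then $s\ge d/2$, and this $\xi$ makes the left side of (S6) at least $c_1d/4$. Otherwise, by (S2), one of $\xi=\pm U$ makes it at least $(c_1/8-\delta)d$. So (S6) holds with $c_2=c_1/16$.

*Step 3: one sweep.* Let $Z_0,\ldots,Z_L$ be the successive tensors in a sweep, let $U_l=Z_l/\|Z_l\|$, and let $\Delta=F(Z_0)-F(Z_L)$. Exact minimization over each block gives
$$\Delta=\sum_l\|A(Z_l-Z_{l-1})\|^2\ge c\sum_l\|U_l-U_{l-1}\|^2 .$$
Different updates change different factors, so (S1) yields $\|U_l-U_0\|\le K\sqrt\Delta$.

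Each $Z_l$ is the best multiple of $U_l$. Thus $Z_l=\beta(U_l)U_l$, where
$$\beta(U)=\frac{\langle AU,AC\rangle+\langle N,U\rangle}{\|AU\|^2}.$$
By Condition 1, $\beta$ is $K$-Lipschitz on unit rank-one tensors. Hence also $\|Z_l-Z_0\|\le K\sqrt\Delta$.

Write $J_Z(\xi)=\langle A\xi,A(Z-C)\rangle-\langle N,\xi\rangle$ for half the derivative of $F$. Take $\xi=\sum_l\xi_l$ from (S6) at $Z_0$, with $\sum_l\|\xi_l\|^2=1$. Let $\xi_l'$ have the same $l$th factor as $\xi_l$, with its other unit factors taken from $U_l$. Then $J_{Z_l}(\xi_l')=0$. The difference $\xi_l-\xi_l'$ has rank at most two and, by (S1), norm at most $K\sqrt\Delta\,\|\xi_l\|$. Therefore
$$|J_{Z_0}(\xi_l)|=|\langle A\xi_l,A(Z_0-Z_l)\rangle+J_{Z_l}(\xi_l-\xi_l')|\le K\sqrt\Delta\,\|\xi_l\|.$$
Summing over $l$ gives $c_2d-\tau'\le K\sqrt{L\Delta}$, where $d=\|Z_0-C\|$.

If $d\ge2\tau'/c_2$, this and (S5) imply $\Delta\ge cF(Z_0)/L$. Otherwise $F(Z_0)\le K\tau'^2$. Consequently
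$$F(\widehat C^{(t)})\le K\max\{(1-c/L)^t\mu^2,\ \tau'^2\}.$$
By (S5), $F\ge d^2/2-K\tau'^2$. The theorem follows after taking square roots and halving $c$. $\square$

**Remark S1.** Suppose the isometry holds for rank three. The span of $\xi$ and $R$ consists of limits of tensors of rank at most three, so (S2) gives $\langle A\xi,AR\rangle\ge s\{\sin\Theta(s)-\delta\}$. This replaces the angle bound in Step 2, and the rest of the proof needs only a small $\delta$. This proves the claim in Remark 2.

**Proof of Theorem 3.** Fix $\eta\in(0,1/4)$, to be chosen in terms of $\epsilon$ and $\mu_0$. Let $T=\log(\mu\sqrt L)$. All limits are taken as $T\to\infty$, uniformly in $\mu\le\mu_0$ and in the filter sizes. Note that $L^{-1/2}\le e^{-T}$.

*Step 1: the truth.* Put $s=(1-\eta)\mu$ and $\rho=(1-s^2)^{1/2}$. Define $r>0$ by $(1+r^2/L)^L=\rho^{-2}$, so that $r^2=\{1+O(1/L)\}\log\rho^{-2}\le K$. Let $C=\rho\Phi_r$, which is a unit rank-one tensor.

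Let $W$ be the derivative of $\Phi_z$ at $z=0$. Let $V=(\Phi_r-\Phi_0-rW)/\nu$, where
$$\nu^2=\sum_{k\ge2}\binom Lk\Big(\frac{r^2}L\Big)^k\ge\frac{r^4}4 .$$
The tensors $\Phi_0,W,V$ are orthonormal, and
$$C=\rho\Phi_0+s(W\sin\theta+V\cos\theta),\qquad\theta=\arcsin(\rho r/s)=\Theta(s)+o(1).\tag{S7}$$

On the region $|x|\le1$, Lemma S4 shows that $\langle\Phi_z,U\rangle-P_0e^{zx}$ has $C^1$ norm $O(L^{-1/2})$ for $|z|\le r+1$. Cauchy's estimates give the same bound for its first two derivatives in $z$ on $[0,r]$. Hence, in $C^1$ norm on that region,
$$\langle W,U\rangle=P_0\,x+O(L^{-1/2}),\qquad\langle V,U\rangle=P_0\,\frac{e^{rx}-1-rx}{\nu}+O(L^{-1/2}).\tag{S8}$$
The last fraction and its derivative in $x$ are both $O(|x|)$.

*Step 2: the spiral.* Put $r_0=\mu T^{-6}$ and $r_1=T^3L^{-1/2}$, so that $S=\log(r_0/r_1)=T-9\log T$. Fix a smooth function $\chi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $0\le\chi'\le1+\eta$. Define
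$$\phi(x)=(\theta+\eta)\,\chi\Big\{\frac{\log(r_0/|x|)}S\Big\},\qquad\Gamma(x)=xe^{i\phi(x)},\qquad\alpha=\frac{(1+\eta)(\theta+\eta)}S,$$
with $\phi(0)=\theta+\eta$. For real $x$ and $x'$,
$$|\Gamma(x)-\Gamma(x')|^2-(x-x')^2=2xx'[1-\cos\{\phi(x)-\phi(x')\}].$$

The right side vanishes if $xx'=0$. Otherwise write $|x/x'|=e^{2y}$. The right side then has the sign of $xx'$ and modulus at most $4|xx'|\alpha^2y^2$. Moreover $(x-x')^2$ equals $4|xx'|\sinh^2y$ if $xx'>0$, and $4|xx'|\cosh^2y$ if $xx'<0$. We have $y^2\le\sinh^2y$, and the maximum of $y^2/\cosh^2y$ is $u^2-1$, attained at $y=u$. So
$$1-(u^2-1)\alpha^2\le\frac{|\Gamma(x)-\Gamma(x')|^2}{(x-x')^2}\le1+\alpha^2\qquad(x\ne x').\tag{S9}$$

*Step 3: a linear measurement that realizes the spiral.* Let $g(x)=\Gamma(x)-x$. This function is smooth, vanishes for $|x|\ge r_0$, and is linear for $|x|\le r_1$. It satisfies $|g^{(j)}(x)|\le K|x|^{1-j}$ for $0\le j\le3$. The squared $L^2$ norms of $g,g',g'',g'''$ are thus at most $K$ times $r_0^3,\ r_0,\ r_1^{-1},\ r_1^{-3}$, respectively.

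Write $g(x)=\int\hat g(\lambda)e^{i\lambda x}d\lambda$. Cauchy–Schwarz with the weight $a^2+\lambda^2$, Plancherel's identity and optimization over $a$ give the Carlson–Beurling inequality $\|\hat f\|_1\le K(\|f\|_2\|f'\|_2)^{1/2}$. Applied to $g$ and $g''$, it yields
$$\int|\hat g|\le Kr_0,\qquad\int\lambda^2|\hat g|\le K/r_1 .$$

Define the complex tensor
$$G=\int_{|\lambda|\le\sqrt L/2}\hat g(\lambda)\,\Phi_{i\lambda}\,d\lambda .$$
We claim that
$$\sup_{\mathbb S}|\langle G,U\rangle|\le Kr_0,\qquad\|\langle G,U\rangle-P_0\,g(x)\|_{C^1}\le\frac K{r_1\sqrt L}=KT^{-3}.\tag{S10}$$
The first bound holds because $|P_{i\lambda}|\le1$. For the second, use Lemma S4 and $\|e^{i\lambda x}\|_{C^1}\le1+|\lambda|$. A retained frequency contributes at most $K|\hat g(\lambda)|(1+|\lambda|)|\lambda|/\sqrt L$ to the error. An omitted frequency contributes at most $K|\hat g(\lambda)|(1+|\lambda|)$, which obeys the same bound since $|\lambda|>\sqrt L/2$. Integration proves the claim.

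Now define the real linear map
$$A_0Z=Z+W\operatorname{Re}\langle G,Z\rangle-V\operatorname{Im}\langle G,Z\rangle .$$

*Step 4: the isometry.* Put $w(Z)=\langle W,Z\rangle-i\langle V,Z\rangle$. Then
$$\|A_0Z\|^2-\|Z\|^2=|w(Z)+\langle G,Z\rangle|^2-|w(Z)|^2 .$$
Let $Z=aU(v)+bU(v')$ be a unit tensor written as in Lemma S1. Put $x=x(v)$, $x'=x(v')$ and $b'=bP_0(v')$. The number $aP_0(v)+b'=\langle\Phi_0,Z\rangle$ has modulus at most one, and $|g|\le2T^{-6}$. So Lemma S1 and (S10) give
$$\langle G,Z\rangle=b'\{g(x')-g(x)\}+O(T^{-3}).$$

If $\ell\ge T^{-3}$, then $|b'|\le\sqrt2\,T^3$, so $\langle G,Z\rangle=O(T^{-3})$. The same holds if both $|x|$ and $|x'|$ are at least $r_0$.

In the remaining case, $|x(\cdot)|\le2T^{-3}$ along the geodesic from $v$ to $v'$. Lemma S1 and (S8) then give $\langle V,Z\rangle=O(T^{-3})$ and
$$w(Z)=b'(x'-x)+O(T^{-3}),\qquad w(Z)+\langle G,Z\rangle=b'\{\Gamma(x')-\Gamma(x)\}+O(T^{-3}).$$
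Here $|b'(x'-x)|\le1+O(T^{-3})$, because $|w(Z)|\le1$. By (S9), in all cases
$$1-(u^2-1)\alpha^2-KT^{-3}\le\|A_0Z\|^2\le1+\alpha^2+KT^{-3}.\tag{S11}$$

*Step 5: the spurious minimum.* Let $F(Z)=\|A_0(Z-C)\|^2$. The coordinate $x$ is unchanged when a factor changes sign, so it defines a continuous, scale-invariant function on nonzero rank-one tensors. By (S11), $F$ attains its minimum over the closed cone
$$\{\beta U(v):\beta\in\mathbb R,\ x(v)\le0\}$$
at some $Z_*=\beta U(v)$ with $|\beta|\le K$.

We first locate $Z_*$. By (S10), $\|A_0Z-Z\|\le Kr_0\|Z\|$ for rank-one $Z$. Comparison with the feasible point $\rho\Phi_0$ gives $\|Z_*-C\|\le s+Kr_0$.

Let $k=\langle C,U(v)\rangle=\rho e^{rx}P_r(v)$. Since $x\le0$, Lemma S4 gives $|k|\le\rho e^{-3Q/8}$. As $\|Z_*-C\|^2=(\beta-k)^2+1-k^2$, it follows that
$$(\beta-k)^2+\rho^2(1-e^{-3Q/4})\le K\mu^2T^{-6}.$$
Choose signs so that all $c_l\ge0$. By (S1), $\|U(v)-\Phi_0\|^2\le2Q$, and also $|k-\rho|\le\|U(v)-\Phi_0\|$. Therefore
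$$\sqrt Q+|\beta-\rho|+\|Z_*-\rho\Phi_0\|\le K\mu T^{-3}.\tag{S12}$$
In particular $\beta>0$, and $\operatorname{dist}(Z_*,C)=\{1+o(1)\}s$ lies in $(\mu/2,\mu)$.

Suppose that $x(v)=0$. Move each $v_l$ with velocity $L^{-1/2}(c_le_1-\sigma_le_0)$, and let $\xi$ be the resulting velocity of $U(v)$. Then $\|\xi\|\le1$, and $x$ has derivative $L^{-1}\sum_l(c_l^2-\sigma_l^2)=1-o(1)$. Also $P_0(v)=1-o(1)$.

By (S8), $\langle W,\xi\rangle=1-o(1)$, which forces $\xi=W+o(1)$. By (S10), $\langle G,\xi\rangle=g'(0)+o(1)=e^{i(\theta+\eta)}-1+o(1)$. Together with (S7) and (S12), this gives
$$A_0\xi=W\cos(\theta+\eta)-V\sin(\theta+\eta)+o(1),$$
$$A_0(C-Z_*)=s\{W\sin\theta+V\cos\theta+o(1)\}.$$
The derivative of $F$ along the motion is therefore
$$2\beta\langle A_0\xi,A_0(Z_*-C)\rangle=2\beta s\{\sin\eta+o(1)\}>0 .$$
Reversing the motion lowers both $x$ and $F$, which contradicts the choice of $Z_*$. So $x(v)<0$, and $Z_*$ is a local minimum among all rank-one tensors.

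*Step 6: strictness and the design.* The tensors $Z_*$ and $C$ have non-parallel factors in at least two layers. Otherwise they would lie in a common block, where $F$ is convex, and $F(C)=0<F(Z_*)$ would contradict local minimality. Hence any combination of $Z_*$ and $C$ with two nonzero coefficients has an unfolding of rank two.

Let $\Pi$ be the projection onto the orthogonal complement of their span, and put
$$H=A_0^\top A_0+T^{-3}\Pi .$$
The corresponding loss is $\langle Z-C,H(Z-C)\rangle=F(Z)+T^{-3}\|\Pi Z\|^2$. Among rank-one tensors near $Z_*$, the added term vanishes only on multiples of $Z_*$, and $F$ is strictly convex on that line. So $Z_*$ is a strict local minimum of this loss.

The quadratic form of $H$ still obeys (S11), and $T^{-3}=o(\alpha^2)$. Hence a scalar multiple $A$ of $H^{1/2}$ satisfies Condition 1 with
$$\delta=\{1+o(1)\}\frac{u^2\alpha^2}2=\{1+o(1)\}(1+\eta)^2\,\frac{u^2\{\Theta(s)+\eta\}^2}{2T^2}.$$
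We have $\delta_c=u^2\Theta(\mu)^2/(2T^2)$, and $\Theta$ is uniformly continuous and bounded away from zero on $(0,\mu_0]$. So $\delta\le(1+\epsilon)\delta_c$ when $\eta$ is small and $T$ is large. Take the images to be the $D$ rows of $\sqrt D\,A$.

*Step 7: trapping.* Each block problem is a strictly convex quadratic. So each update fixes $Z_*$ and is continuous near it. Choose a compact neighbourhood $\mathcal B$ of $Z_*$ among rank-one tensors, on which $Z_*$ is the only minimizer and $\operatorname{dist}(\cdot,C)>\mu/2$. Choose a smaller neighbourhood $\mathcal B'$ that every block update maps into $\mathcal B$.

For small $a>0$, the points of $\mathcal B$ whose loss exceeds that of $Z_*$ by less than $a$ all lie in $\mathcal B'$. They form a neighbourhood of $Z_*$. Updates do not increase the loss, so the iterates never leave it. $\square$

**Proof of Theorem 1 and Corollary 1.** Theorem 2 with $\tau=0$ and Theorem 3 give $(1-\epsilon)\delta_c\le\delta^*\le(1+\epsilon)\delta_c$ once $L\mu^2$ is large. This is Theorem 1.

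Now take $\mu=e^TL^{-1/2}$, for which $\delta_c\le\pi^2u^2/(8T^2)$. Given a fixed $\delta$, a large constant $T$ makes $(\delta,\mu)$ unsafe whenever $\mu\le1/2$. This proves the first part of the corollary.

For the second part, let $T_0=\pi u/\sqrt{8\delta}$. The assumption $\delta\log^2L\ge8$ gives $T_0<0.48\log L$. For a small fixed $\epsilon$ and $T=(1\pm\epsilon)T_0$, we therefore have $T\to\infty$ and $\mu\to0$. Theorem 1 gives $\delta^*(L,\mu)=\{1+o(1)\}\delta/(1\pm\epsilon)^2$. So the smaller radius is eventually safe and the larger one is not. $\square$

**Proof of Proposition 1.** Take orthonormal $e_0,e_1,e_2$ in each layer. Let $C=e_0^{\otimes L}$ and $M=(4e_1\otimes e_1+3e_2\otimes e_2)/5$. Let $Y=M^{\otimes L/2}$, with the copies of $M$ on the pairs of layers $(1,2),(3,4),\ldots$. Define
$$AZ=Z+2\langle Y,Z\rangle C,$$
and take the rows of $\sqrt D\,A$ as images.

Unfold tensors with the odd layers as rows. Then $Y$ has operator norm $(4/5)^{L/2}$, while a unit tensor $Z$ of rank at most two has nuclear norm at most $\sqrt2$. Hence
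$$\big|\|AZ\|^2-1\big|=\big|4\langle Y,Z\rangle\langle C,Z\rangle+4\langle Y,Z\rangle^2\big|\le8\sqrt2\,(4/5)^{L/2},$$
which proves Condition 1.

Next, $n^{-1}\sum_iy_iX_i=A^\top AC=C+2Y$. In each unfolding used by the initialization, $C$ and $Y$ have orthogonal row spaces and orthogonal column spaces. The term $C$ contributes the singular value $1$. The term $2Y$ contributes $2$ if $l$ is odd, and $8/5$ and $6/5$ if $l$ is even. Up to sign, the initial vector on layers $l,\ldots,L$ is therefore $M^{\otimes(L-l+1)/2}$ for odd $l$, and $e_1\otimes M^{\otimes(L-l)/2}$ for even $l$. Each is orthogonal to its target.

We show by induction that every update returns a nonzero multiple of $e_1$. At each update, the subspace being searched is orthogonal to $C$, so the loss on it is $\|Z\|^2+(2\langle Y,Z\rangle-1)^2$. The unique minimizer is a positive multiple of the projection of $Y$ onto that subspace.

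The layer paired with the current one holds a nonzero multiple of $e_1$. Every other pair holds a nonzero multiple of $M$ or of $e_1\otimes e_1$. So the projection is nonzero and has factor $e_1$ in the current layer. Thus $\widehat C^{(t)}$ is a nonzero multiple of $e_1^{\otimes L}$ for all $t\ge1$, and it is orthogonal to $C$. $\square$
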